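\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{De}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\LL}{\mathcal{L}^1}

\begin{document}
\title{Sharp loss of the stability rate for the particle systems of nonlinear McKean--Vlasov SFDEs with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McKean--Vlasov equations stand in for large but finite particle systems, so it matters how much of their stability survives at a fixed number $N$ of particles. We study this question for McKean--Vlasov stochastic functional differential equations with common noise, one-sided Lipschitz drift and Lipschitz diffusion coefficients, with the $2$-Wasserstein distance in the measure variable. Suppose that the trivial solution is exponentially stable in the $q$th moment, $q\ge2$, with rate $\kappa$ and a constant independent of the initial data. We first prove that the $q$th moment Lyapunov exponent of the $N$-particle system is at most $-\kappa+K/\log N$ if $q>2$, and at most $-\kappa+K/\sqrt{\log N}$ if $q=2$. No dissipativity is assumed. We then deduce that the Razumikhin conditions of Chen, Li and Yuan make every sufficiently large particle system stable. They also give conditional propagation of chaos on the whole half-line, for initial data with a moment of order $p\ge q$, $p>2$. Finally, an example in dimension five shows that both $1/\log N$ and $1/\sqrt{\log N}$ are attained.
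\end{abstract}

\noindent{\bf Keywords.} McKean--Vlasov stochastic functional differential equations; Common noise; Particle system; Moment Lyapunov exponent; Razumikhin theorem

\section{Introduction}
This paper concerns the long-time behavior of finitely many interacting particles that have memory and share a random environment. Stability criteria are often formulated for the mean-field limit, whereas the system that is simulated or controlled is finite. We determine the worst-case order of the decay rate lost in passing from the limit to the finite system.

We consider the McKean--Vlasov stochastic functional differential equation (MV-SFDE) with common noise
\begin{equation}\label{mv}
\dd X(t)=f(X_t,\mu_t)\dd t+g(X_t,\mu_t)\dd B_t+g^0(X_t,\mu_t)\dd B^0_t,\qquad \mu_t=\LL(X(t)),
\end{equation}
where $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$ and $\LL$ is the conditional law given the common noise. Its particle system is
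\begin{equation}\label{ps}
\dd X^{k,N}(t)=f(X^{k,N}_t,\mu^N_t)\dd t+g(X^{k,N}_t,\mu^N_t)\dd B^k_t+g^0(X^{k,N}_t,\mu^N_t)\dd B^0_t,
\end{equation}
where $1\le k\le N$ and $\mu^N_t=\frac1N\sum_k\delta_{X^{k,N}(t)}$. See \cite{CD,Sz} for background.

Chen, Li and Yuan \cite{CLY} proved well-posedness of \eqref{mv}, conditional propagation of chaos on bounded time intervals, and a Razumikhin theorem. They also proved a stability equivalence \cite[Theorem 4.2]{CLY}, in which stability of \eqref{ps} means
\begin{equation}\label{iter}
\limsup_{t\to\infty}\lim_{N\to\infty}\frac1t\log\E|X^{k,N}(t)|^q<0 .
\end{equation}
A mean-square equivalence for controlled equations appeared earlier in \cite{WHGY}. Since $N\to\infty$ is taken first, \eqref{iter} gives no information at a fixed $N$. For instance, let $\dd X=(-X+2\E X)\dd t+X\dd B$, with $X(0)=\pm1$ equally likely. Then $\E|X(t)|^2=e^{-t}$ and \eqref{iter} holds with $q=2$. Yet the empirical mean of the particles has second moment at least $e^{2t}/N$.

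Long-time results for fixed $N$ are known under additional structure. Liu, Gao, Yuan and Guo \cite{LGYG} obtain stability of the particle system and propagation of chaos in infinite horizon for dissipative equations without delay or common noise. Zhang and Song \cite{ZS} obtain uniform-in-time estimates with common noise, assuming dissipativity at large distances, weak interaction and nondegenerate noise. Schuh and Souttar \cite{SS} deduce such estimates from contractivity of the particle system. Local stability of the limit has been used to confine nondegenerate particle systems near an equilibrium for long finite times \cite{CC,SSMC}. To our knowledge, the loss in the Lyapunov exponent has not been determined when only stability of the limit is assumed.

Our starting point is the method of Higham, Mao and Stuart \cite{HMS} for numerical schemes; see \cite{Mao} for small moments. It iterates a finite-time error bound that is proportional to the very moment whose decay is sought. The bound in \cite{CLY} does not qualify, because it involves a higher moment and identically distributed particles. For $q>2$ we prove a suitable bound by starting \eqref{mv} from the empirical measure, a coupling also used in \cite{SSMC}.

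The main difficulty is the case $q=2$. There one particle can carry a fixed share of the empirical second moment, and its noise is not averaged out. We split the system into a non-interacting part, which inherits the decay of \eqref{mv}, and a remainder with a controlled fourth moment. This is similar in spirit to the perturbation theory of the essential spectral radius \cite{Vo}. It leads to the larger loss $1/\sqrt{\log N}$, which turns out to be unavoidable.

Write
\begin{equation}\label{ell}
\ell_N=\begin{cases}\log N,&q>2,\\ \sqrt{\log N},&q=2.\end{cases}
\end{equation}
We work under the well-posedness assumptions of \cite{CLY}, with coefficients vanishing at $(0,\delta_0)$. Our contributions are the following.
\begin{itemize}
\item If \eqref{mv} is exponentially stable in the $q$th moment with rate $\kappa$, uniformly in the initial data, then the exponent of \eqref{ps} is at most $-\kappa+K/\ell_N$. Conversely, stability of \eqref{ps} with constants independent of $N$ and of the initial data passes to \eqref{mv}. Both statements extend to lower moments with respect to the common noise (Theorem \ref{main}).
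\item The Razumikhin conditions of \cite[Theorem 5.1]{CLY}, unchanged, give moment and almost sure exponential stability of \eqref{ps} for all large $N$. For initial data with a moment of order $p\ge q$, $p>2$, they also give conditional propagation of chaos on $[0,\infty)$ at a polynomial rate (Theorems \ref{unif} and \ref{raz}).
\item For every $q\ge2$, the order $1/\ell_N$ in Theorem \ref{main} is attained by an equation in $\R^5$ with globally Lipschitz coefficients (Theorem \ref{sharp}).
\end{itemize}

Section \ref{s2} collects notation and two lemmas. Section \ref{s3} contains the finite-time estimates. Section \ref{s4} proves the stability equivalence, and Section \ref{s5} draws its consequences. Section \ref{s6} constructs the example, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}
Let $\tau>0$ and $C=C([-\tau,0];\R^d)$, with the supremum norm $\|\cdot\|_C$. Matrices carry the Hilbert--Schmidt norm. We write $\W_p$ for the Wasserstein distance on $\mathcal P_p(\R^d)$ and $\mathbb L_p(C)$ for the $C$-valued random variables with finite $p$th moment. On $(\R^d)^N$ and $C^N$, respectively, we use the norms
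\[
|\bx|_p=\Big(\frac1N\sum_{k=1}^N|x^k|^p\Big)^{1/p},\qquad
\|\bx\|_p=\Big(\frac1N\sum_{k=1}^N\|x^k\|_C^p\Big)^{1/p}.
\]
They are nondecreasing in $p$.

As in \cite{CD,CLY}, the probability space is the completed product of filtered spaces $(\Omega^0,\PP^0)$ and $(\Omega^1,\PP^1)$, with expectations $\E^0$ and $\E^1$. The first carries $B^0$. The second carries independent Brownian motions $B,B^1,B^2,\dots$ and all initial data, which are $\mathcal F^1_0$-measurable. We take $\mathcal F^1_0$ rich enough to realize any initial laws. The law of $\xi(\omega^0,\cdot)$ is $\LL(\xi)(\omega^0)$. We write $\varsigma=X_0$ and $\bX=(X^{1,N},\dots,X^{N,N})$. The symbol $\E_{\bx}$ indicates that $\bX_0=\bx\in C^N$.

\begin{De}\label{def}
Let $q\ge2$, $a>0$, $\kappa>0$ and $M\ge1$. Equation \eqref{mv} is \emph{$(q,a)$-stable with rate $\kappa$ and constant $M$} if
\begin{equation}\label{S}
\E^0\big(\E^1|X(t)|^q\big)^{a/q}\le Me^{-\kappa t}\big(\E\|\varsigma\|_C^q\big)^{a/q},\qquad t\ge0,
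\end{equation}
for every $\varsigma$ that takes finitely many values.
\end{De}

For $a=q$ this is the usual exponential stability in the $q$th moment. Smaller $a$ allows stabilization by the common noise. For example, $\dd X=X\dd t+2X\dd B^0$ is $(q,a)$-stable exactly when $a<1/2$.

We shall use the following form of Lenglart's inequality.

\begin{lem}[{\cite[Chapter IV, Proposition 4.7]{RY}}]\label{leng}
Let $U,A$ be continuous nondecreasing adapted processes starting from $0$. If $\E U(\zeta)\le\E A(\zeta)$ for every stopping time $\zeta\le t$, then $\E U(t)^\beta\le\frac{2-\beta}{1-\beta}\E A(t)^\beta$ for $0<\beta<1$.
\end{lem}

The next lemma is a crude relative of \cite[Theorem 1]{FG}. What matters here is that the samples may have different laws and that the same power $p$ appears on both sides.

\begin{lem}\label{emp}
Let $p>2$. There are $K,\gamma>0$, depending only on $d$ and $p$, with the following property. If $\xi^1,\dots,\xi^N$ are independent in $\R^d$ with finite $p$th moments, $\nu=\frac1N\sum_k\delta_{\xi^k}$ and $\bar\nu=\E\nu$, then
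\[
\E\W_2^p(\nu,\bar\nu)\le KN^{-p\gamma}\int|x|^p\bar\nu(\dd x).
\]
\end{lem}
\begin{proof}
By scaling, let the integral be $1$. For $R\ge1$ take an $R^{-1}$-net of the ball $\{|x|\le R\}$ that contains $0$ and has at most $KR^{2d}$ points. Let $\Pi$ send each point of the ball to a nearest point of the net, and every other point to $0$. With $\eta_k=|\xi^k|^2\mathbf 1_{\{|\xi^k|>R\}}$,
\[
\W_2^2(\nu,\Pi\nu)\le R^{-2}+\frac1N\sum_k\eta_k,\qquad \W_2^2(\bar\nu,\Pi\bar\nu)\le R^{-2}+R^{2-p}.
\]
Rosenthal's inequality for nonnegative variables gives
\[
\E\Big(\frac1N\sum_k\eta_k\Big)^{p/2}\le K\Big(\frac1N\sum_k\E\eta_k\Big)^{p/2}+\frac K{N^{p/2}}\sum_k\E\eta_k^{p/2}
\le KR^{(2-p)p/2}+KN^{1-p/2}.
\]
For each point $z$ of the net, $\Pi\nu(z)$ has mean $\Pi\bar\nu(z)$ and variance at most $\Pi\bar\nu(z)/N$. By $\W_2\le\W_p$ and the Cauchy--Schwarz inequality,
\[
\E\W_2^p(\Pi\nu,\Pi\bar\nu)\le(2R)^p\sum_z\E|\Pi\nu(z)-\Pi\bar\nu(z)|\le KR^{p+d}N^{-1/2}.
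\]
Take $R=N^{1/(4p+4d)}$ and apply the triangle inequality.
\end{proof}

\section{Conditional propagation of chaos in finite time}\label{s3}
This section proves estimates that can be restarted from any configuration of the particles. The following assumptions are in force in Sections \ref{s3}--\ref{s5}.

\begin{assp}\label{A1}
There is $L_1>0$ such that, for all $\phi,\psi\in C$ and $\mu,\nu\in\mathcal P_2(\R^d)$,
\begin{align*}
\langle\phi(0)-\psi(0),f(\phi,\mu)-f(\psi,\nu)\rangle&\le L_1\big(\|\phi-\psi\|_C^2+\W_2^2(\mu,\nu)\big),\\
|g(\phi,\mu)-g(\psi,\nu)|^2+|g^0(\phi,\mu)-g^0(\psi,\nu)|^2&\le L_1\big(\|\phi-\psi\|_C^2+\W_2^2(\mu,\nu)\big).
\end{align*}
\end{assp}
\begin{assp}\label{A2}
The drift $f$ is continuous on $C\times\mathcal P_2(\R^d)$ and bounded on bounded sets.
\end{assp}
\begin{assp}\label{A3}
The coefficients $f,g,g^0$ vanish at $(0,\delta_0)$.
\end{assp}

The \emph{frozen equation} is \eqref{mv} with a prescribed adapted flow in place of $\LL(X(t))$. By \cite[Theorem 3.1, Lemma 3.1 and Section 4]{CLY}, equations \eqref{mv} and \eqref{ps} have unique strong solutions for data in $\mathbb L_p(C)$, $p\ge2$, as does the equation frozen at the flow of a solution to \eqref{mv}. Moreover $\E\sup_{t\le T}|X(t)|^p<\infty$ for every $T$. By pathwise uniqueness, $(\bX_t)$ is a time-homogeneous Markov process in $C^N$.

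From now on, $K$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $d,\tau,L_1,p,q,a,M$ and an upper bound for $\kappa$. It never depends on $N$, on time or on the initial data.

Let $\varsigma^1,\dots,\varsigma^N\in\mathbb L_p(C)$ be independent, possibly with different laws. Let $X$ solve \eqref{mv} with an initial datum $\varsigma$ whose law is the average of their laws, and put $\mu_t=\LL(X(t))$. Let $\bar X^k$ solve the equation frozen at $\mu$, with initial datum $\varsigma^k$ and noises $(B^k,B^0)$. Write $\bar\bX=(\bar X^1,\dots,\bar X^N)$.

\begin{thm}\label{poc}
Let $p>2$, let $\gamma$ be as in Lemma \ref{emp}, and start \eqref{ps} from $(\varsigma^1,\dots,\varsigma^N)$. Then, for all $t\ge0$,
\[
\frac1N\sum_{k=1}^N\E\sup_{s\le t}|X^{k,N}(s)-\bar X^k(s)|^p\le Ke^{Kt}N^{-p\gamma}\,\E\|\varsigma\|_C^p .
\]
\end{thm}

We prepare for the proof with a stopped version of the basic estimate in \cite{CLY}.

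\begin{lem}\label{comp}
Let $p\ge2$. Let $y,\tilde y$ solve frozen equations with the same noises and with continuous adapted flows $\nu,\tilde\nu$. Put $\Delta(t)=\sup_{-\tau\le s\le t}|y(s)-\tilde y(s)|^p$. For every stopping time $\zeta$,
\[
\E\Delta(t\wedge\zeta)\le Ke^{Kt}\E\Delta(0)+K\int_0^te^{K(t-s)}\E\big[\mathbf 1_{\{s\le\zeta\}}\W_2^p(\nu_s,\tilde\nu_s)\big]\dd s .
\]
\end{lem}
\begin{proof}
Put $J(t)=\int_0^t(\Delta(s)+\W_2^p(\nu_s,\tilde\nu_s))\dd s$. By It\^o's formula, Assumption \ref{A1} and Young's inequality,
\[
|y(t)-\tilde y(t)|^p\le\Delta(0)+KJ(t)+Q(t),
\]
where $Q$ is a local martingale with $\langle Q\rangle(t)\le K\Delta(t)J(t)$. After localization, the Burkholder--Davis--Gundy inequality gives
\[
\E\Delta(t\wedge\zeta)\le\E\Delta(0)+K\E J(t\wedge\zeta)+\tfrac12\E\Delta(t\wedge\zeta).
\]
Gronwall's inequality and monotone convergence complete the proof.
\end{proof}

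Let $\bX,\tilde\bX$ solve \eqref{ps} from $\bx,\tilde\bx$. The $\W_2$ distance between their empirical measures is at most $|\bX(s)-\tilde\bX(s)|_p$. Average Lemma \ref{comp} over $k$, with a common localizing time, and apply Gronwall's inequality. This gives
\begin{equation}\label{lip}
\frac1N\sum_k\E\sup_{-\tau\le s\le t}|X^{k,N}(s)-\tilde X^{k,N}(s)|^p\le Ke^{Kt}\|\bx-\tilde\bx\|_p^p,\qquad p\ge2.
\end{equation}
By Assumption \ref{A3} we may take $\tilde\bX=0$. Comparing $X$ with the zero solution gives, in the same way,
\begin{equation}\label{mom}
\E|X(t)|^p\le Ke^{Kt}\E\|\varsigma\|_C^p,\qquad p\ge2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{poc}]
As a strong solution of the frozen equation, $X=\Phi(\omega^0,\varsigma,B)$ for a measurable map $\Phi$. The law of $\varsigma^k$ is absolutely continuous with respect to that of $\varsigma$, so uniqueness gives $\bar X^k=\Phi(\omega^0,\varsigma^k,B^k)$. Hence, for $\PP^0$-almost every $\omega^0$, the $\bar X^k(s)$ are independent under $\PP^1$ and
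\begin{equation}\label{avg}
\frac1N\sum_k\LL(\bar X^k(s))=\mu_s .
\end{equation}
Apply Lemma \ref{emp} under $\PP^1$, integrate over $\Omega^0$ and use \eqref{mom}. By the triangle inequality,
\[
\E\W_2^p(\mu^N_s,\mu_s)\le K\E|\bX(s)-\bar\bX(s)|_p^p+Ke^{Ks}N^{-p\gamma}\E\|\varsigma\|_C^p .
\]
Insert this in Lemma \ref{comp} for the pair $(X^{k,N},\bar X^k)$, average over $k$ and apply Gronwall's inequality.
\end{proof}

Condition \eqref{S} controls the current state, but a restart needs the whole segment. The next lemma passes from one to the other without any loss in the rate.

\begin{lem}\label{seg}
Let $q\ge2$, $0<a\le q$ and $\kappa>0$. For all $T\ge0$ and $\bx\in C^N$,
\[
\sup_{0\le t\le T}e^{\kappa t}\E_\bx\|\bX_t\|_q^a\le K\|\bx\|_q^a+K\sup_{0\le t\le T}e^{\kappa t}\E_\bx|\bX(t)|_q^a .
\]
\end{lem}
\begin{proof}
For an integer $J\ge1$ put $h=\tau/J$ and $t_j=jh$. Let $Q_k$ be the local martingale part of $|X^{k,N}|^2$, and define
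\begin{align*}
G_k(t)&=\sup_{0\le s\le t}\big(\|X^{k,N}_s\|_C^2+|\bX(s)|_2^2\big),\\
O_k(t)&=\max_{0\le j<J}\ \sup_{t_j\le s\le t_{j+1}}|Q_k(s\wedge t)-Q_k(t_j\wedge t)|.
\end{align*}
By \eqref{lip}, $\frac1N\sum_k\E G_k(\tau)^{q/2}\le K\|\bx\|_q^q$. It\^o's formula and Assumptions \ref{A1} and \ref{A3} give $\dd\langle Q_k\rangle\le KG_k^2\dd t$ and
\begin{equation}\label{grid}
\|X^{k,N}_\tau\|_C^2\le\max_{0\le j<J}|X^{k,N}(t_j)|^2+KhG_k(\tau)+O_k(\tau).
\end{equation}
For a stopping time $\zeta\le\tau$, the Burkholder--Davis--Gundy and H\"older inequalities yield
\[
\E O_k(\zeta)^{2q}\le K\sum_{j<J}\E\Big(\int_{t_j\wedge\zeta}^{t_{j+1}\wedge\zeta}G_k^2\,\dd s\Big)^q\le Kh^{q-1}\E\int_0^\zeta G_k^{2q}\,\dd s .
\]
Lemma \ref{leng} with $\beta=1/4$ gives $\E O_k(\tau)^{q/2}\le Kh^{(q-1)/4}\E G_k(\tau)^{q/2}$.

Raise \eqref{grid} to the power $q/2$, average over $k$, and raise the result to the power $a/q\le1$. By Jensen's inequality,
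\[
\E_\bx\|\bX_\tau\|_q^a\le K\sum_{j<J}\E_\bx|\bX(t_j)|_q^a+K\big(h^{q/2}+h^{(q-1)/4}\big)^{a/q}\|\bx\|_q^a ,
\]
with $K$ independent of $J$. Fix $J$ so that the last coefficient is at most $\frac12e^{-\kappa\tau}$. For $t\ge\tau$, the Markov property gives
\[
e^{\kappa t}\E_\bx\|\bX_t\|_q^a\le K\sup_{0\le s\le t}e^{\kappa s}\E_\bx|\bX(s)|_q^a+\tfrac12e^{\kappa(t-\tau)}\E_\bx\|\bX_{t-\tau}\|_q^a .
\]
By \eqref{lip}, the left side is locally bounded in $t$, and it is at most $K\|\bx\|_q^a$ for $t\le\tau$. Take the supremum over $t\le T$ and absorb the last term.
\end{proof}

\section{The stability equivalence}\label{s4}
This section proves the main theorem. Recall $\ell_N$ from \eqref{ell}.

\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, $q\ge2$ and $0<a\le q$.
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{mv} is $(q,a)$-stable with rate $\kappa$ and constant $M$. Then, for all $N\ge3$, $\bx\in C^N$ and $t\ge0$,
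\begin{equation}\label{est}
\E_\bx\|\bX_t\|_q^a\le K\exp\Big(-\kappa t+\frac{Kt}{\ell_N}+K\sqrt t\,\mathbf 1_{\{q=2\}}\Big)\|\bx\|_q^a .
\end{equation}
Moreover, almost surely,
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log|\bX(t)|_q\le\frac1a\Big(-\kappa+\frac K{\ell_N}\Big).
\end{equation}
In particular, for each $\kappa'\in(0,\kappa)$ there are $N_0$ and $M'$ such that
\begin{equation}\label{uest}
\E_\bx\|\bX_t\|_q^a\le M'e^{-\kappa't}\|\bx\|_q^a\qquad\text{for all }N\ge N_0,\ \bx\in C^N,\ t\ge0.
\end{equation}
\item[\rm(ii)] Conversely, suppose that for infinitely many $N$ one has $\E_\bx|\bX(t)|_q^a\le Me^{-\kappa t}\|\bx\|_q^a$ for all $\bx$ and $t$. Then \eqref{mv} is $(q,a)$-stable with rate $\kappa$ and constant $M$.
\end{itemize}
\end{thm}

For $a=q$ and i.i.d.\ initial data, we can integrate \eqref{est} and use exchangeability. It then bounds $\E\|X^{k,N}_t\|_C^q$ in terms of $\E\|\varsigma\|_C^q$, for each $k$.

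The proof rests on two lemmas. In both, we assume the hypothesis of part (i).

\begin{lem}\label{one}
Let $p\ge q$ and $p>2$. Then
\[
\E_\bx\|\bX_t\|_q^a\le Ke^{-\kappa t}\|\bx\|_q^a+Ke^{Kt}N^{-a\gamma}\|\bx\|_p^a .
\]
\end{lem}
\begin{proof}
Construct $\bar\bX$ as in Section \ref{s3} with $\varsigma^k=x^k$. Then $\varsigma$ takes finitely many values. Jensen's inequality, \eqref{avg} and \eqref{S} give
\begin{equation}\label{bar}
\E|\bar\bX(t)|_q^a\le\E^0\big(\E^1|\bar\bX(t)|_q^q\big)^{a/q}=\E^0\big(\E^1|X(t)|^q\big)^{a/q}\le Me^{-\kappa t}\|\bx\|_q^a .
\end{equation}
By Theorem \ref{poc}, $\E|\bX(t)-\bar\bX(t)|_q^a\le Ke^{Kt}N^{-a\gamma}\|\bx\|_p^a$. Combine the two bounds and apply Lemma \ref{seg}.
\end{proof}

For $q=2$ we cannot take $p=q$ here. We therefore introduce the \emph{free system} $\bY=(Y^1,\dots,Y^N)$, where $Y^k$ solves the equation frozen at $\delta_0$, with initial datum $x^k$ and noises $(B^k,B^0)$.

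\begin{lem}\label{free}
Let $q=2$. Then
\[
\E_\bx\|\bY_t\|_2^a\le Ke^{-\kappa t}\|\bx\|_2^a,\qquad \E_\bx\|\bX_t-\bY_t\|_4^a\le Ke^{Kt}\|\bx\|_2^a .
\]
\end{lem}
\begin{proof}
Append $(j-1)N$ zeros to $\bx$. The new vector in $C^{jN}$ has norm $j^{-1/2}\|\bx\|_2$. Let $\mu^{(j)}$ and $\bar X^{k,(j)}$ be its associated flow and frozen particles. Apply \eqref{bar}, discard the particles with $k>N$ and multiply by $j^{a/2}$. We obtain
\[
\E\Big(\frac1N\sum_{k\le N}|\bar X^{k,(j)}(t)|^2\Big)^{a/2}\le Me^{-\kappa t}\|\bx\|_2^a .
\]
By \eqref{mom}, $\E\W_2^2(\mu^{(j)}_s,\delta_0)\le Ke^{Ks}\|\bx\|_2^2/j$. So Lemma \ref{comp} shows that $\bar X^{k,(j)}(t)\to Y^k(t)$ in $L^2$ as $j\to\infty$. Hence $\E|\bY(t)|_2^a\le Me^{-\kappa t}\|\bx\|_2^a$. The free system is the particle system for the coefficients $f(\cdot,\delta_0)$, $g(\cdot,\delta_0)$, $g^0(\cdot,\delta_0)$, which satisfy the same assumptions. Lemma \ref{seg} now gives the first assertion.

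For the second, note that $\W_2(\mu^N_s,\delta_0)=|\bX(s)|_2$. By Lemma \ref{comp} with $p=4$, every stopping time $\zeta\le t$ satisfies
\[
\E\frac1N\sum_k\sup_{s\le\zeta}|X^{k,N}(s)-Y^k(s)|^4\le Ke^{Kt}\,\E\int_0^\zeta|\bX(s)|_2^4\,\dd s .
\]
Lemma \ref{leng} with $\beta=1/2$, followed by \eqref{lip}, gives
\[
\E\|\bX_t-\bY_t\|_4^2\le Ke^{Kt}\,\E\sup_{0\le s\le t}|\bX(s)|_2^2\le Ke^{Kt}\|\bx\|_2^2 .
\]
Since $a\le2$, Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Put
\[
\Psi_t(\bx)=\E_\bx\|\bX_t\|_q^a,\qquad u(t)=\sup_{\bx\ne0}\frac{e^{\kappa t}\Psi_t(\bx)}{\|\bx\|_q^a}.
\]
Then $u(0)=1$, and $u$ is finite by \eqref{lip}. The Markov property gives $u(t+s)\le u(t)u(s)$. Let $T_N=c\log N$, where $c>0$ is small and independent of $N$.

\underline{Case 1: $q>2$.} Lemma \ref{one} with $p=q$ gives $u(t)\le K+Ke^{Kt}N^{-a\gamma}$. So $u\le K$ on $[0,T_N]$ if $c$ is small. By submultiplicativity, $u(t)\le K^{1+t/T_N}$ for all $t$, which is \eqref{est}.

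\underline{Case 2: $q=2$.} Let $\mathbf z,\mathbf y\in C^N$. Apply \eqref{lip} with $p=2$, and then Lemma \ref{one} with $p=4$:
\begin{align*}
\Psi_s(\mathbf z)&\le K\Psi_s(\mathbf z-\mathbf y)+Ke^{Ks}\|\mathbf y\|_2^a\\
&\le Ke^{-\kappa s}\|\mathbf z\|_2^a+Ke^{Ks}\big(\|\mathbf y\|_2^a+N^{-a\gamma}\|\mathbf z-\mathbf y\|_4^a\big).
\end{align*}
Substitute $\mathbf z=\bX_t$ and $\mathbf y=\bY_t$, and take expectations. The Markov property and Lemma \ref{free} give
\[
u(t+s)\le Ku(t)+Ke^{Ks}\big(1+N^{-a\gamma}e^{Kt}\big).
\]
Thus, if $c$ is small, there is $K_1\ge1$ such that
\[
u(t+s)\le K_1u(t)+K_1e^{K_1s},\qquad 0\le t\le T_N,\quad s\ge0.
\]
Given $t\in(0,T_N]$, divide $[0,t]$ into $j=\lceil\sqrt t\rceil$ equal steps. Each has length at most $\sqrt t$, so iteration yields
\[
u(t)\le K_1^j\big(1+je^{K_1\sqrt t}\big)\le Ke^{K\sqrt t}.
\]
For general $t$, submultiplicativity gives $u(t)\le(Ke^{K\sqrt{T_N}})^{t/T_N}Ke^{K\sqrt t}$. This is \eqref{est}.

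In both cases \eqref{uest} follows at once. For each $\varepsilon>0$, the probabilities
\[
\PP\big(\|\bX_{j\tau}\|_q^a>e^{(-\kappa+K/\ell_N+\varepsilon)j\tau}\big)
\]
are summable in $j$ by \eqref{est}. The Borel--Cantelli lemma gives \eqref{as}.

(ii) Let $\varsigma$ take finitely many values, and let $\varsigma^k$ be independent copies of it. By Theorem \ref{poc}, $|\bX(t)-\bar\bX(t)|_q\to0$ in probability. By the law of large numbers under $\PP^1$, $|\bar\bX(t)|_q^q\to\E^1|X(t)|^q$ almost surely. Also $\|\bX_0\|_q^q\to\E\|\varsigma\|_C^q$ almost surely and boundedly. Integrate the assumed bound over the initial data and apply Fatou's lemma to obtain \eqref{S}.
\end{proof}

\begin{remark}
Part (i) fails for every $a>q$. Take $\dd X=-cX\dd t+X\dd B$ with $q-1<2c<a-1$. Since $\E|X(t)|^s=e^{s(s-1-2c)t/2}\E|X(0)|^s$, this equation is $(q,a)$-stable. However, if the particles start from $1$, then $\E|\bX(t)|_q^a\ge N^{-a/q}e^{a(a-1-2c)t/2}$ for every $N$.
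\end{remark}

\section{Infinite-horizon chaos and the Razumikhin theorem}\label{s5}
This section gives two consequences of Theorem \ref{main}. The first removes the finite horizon from the strong error estimate in \cite[Theorem 4.1]{CLY}, at the price of an unspecified exponent. Combining a finite-time estimate with long-time decay in this way is a known device; see \cite{Mo}.

\begin{thm}\label{unif}
Let Assumptions \ref{A1}--\ref{A3} hold, and let \eqref{mv} be $(q,q)$-stable with rate $\kappa$. Let $p\ge q$, $p>2$ and $0\le\kappa'<\kappa$. There are $\gamma'>0$, $K'$ and $N_0$ such that, for $N\ge N_0$ and independent copies $\varsigma^k$ of any $\varsigma\in\mathbb L_p(C)$,
\begin{equation}\label{upoc}
\max_{1\le k\le N}\E\Big[\sup_{t\ge0}e^{\kappa't}|X^{k,N}(t)-\bar X^k(t)|^q\Big]\le K'N^{-\gamma'}\big(\E\|\varsigma\|_C^p\big)^{q/p}.
\end{equation}
\end{thm}
\begin{proof}
Put $m=(\E\|\varsigma\|_C^p)^{q/p}$ and $D(t)=\E\|X^{k,N}_t-\bar X^k_t\|_C^q$. By Theorem \ref{poc} and exchangeability, $D(t)\le K_2me^{K_2t}N^{-q\gamma}$ for some $K_2$.

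Fix $\kappa''\in(\kappa',\kappa)$. By \eqref{uest}, $\E\|X^{k,N}_t\|_C^q\le M'me^{-\kappa''t}$ for $N\ge N_0$. The process $\bar X^k$ does not depend on $N$, so letting $N\to\infty$ gives the same bound for $\bar X^k_t$. Hence $D(t)\le2^qM'me^{-\kappa''t}$.

For $\beta\in(0,1)$, a weighted geometric mean of the two bounds gives
\[
D(t)\le K'mN^{-\beta q\gamma}\exp\big(-((1-\beta)\kappa''-\beta K_2)t\big).
\]
Choose $\beta$ with $(1-\beta)\kappa''-\beta K_2>\kappa'$. The left side of \eqref{upoc} is at most $\sum_{j\ge1}e^{\kappa'j\tau}D(j\tau)$, and the assertion follows.
\end{proof}

We turn to the Razumikhin theorem. Let $\tilde C^{2,2,1}$ be the class of Lyapunov functions $V(x,\mu,t)$ of \cite[Definition 2.3]{CLY}. Let $LV$ be the drift term in It\^o's formula for $V$ along \eqref{mv}, as defined in \cite[(5.1)]{CLY}.

\begin{thm}\label{raz}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $|f(\phi,\mu)|^2\le L_2(1+\|\phi\|_C^l+\W_2^2(\mu,\delta_0))$ for some $L_2>0$ and $l\ge2$. Suppose that $V\in\tilde C^{2,2,1}$, $q\ge2$, $\alpha>1$ and $\lambda,c_1,\dots,c_4>0$ satisfy
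\[
c_1|x|^q+c_2\W_q^q(\mu,\delta_0)\le V(x,\mu,t)\le c_3|x|^q+c_4\W_q^q(\mu,\delta_0)
\]
for all $x\in\R^d$, $\mu\in\mathcal P_q(\R^d)$ and $t\ge-\tau$. Suppose also that
\[
\E LV(\phi,\LL(\phi(0)),t)\le-\lambda\E V(\phi(0),\LL(\phi(0)),t)
\]
for all $t\ge0$ and all $\mathcal F_t$-measurable $\phi\in\mathbb L_q(C)$ with
\[
\E V(\phi(\theta),\LL(\phi(\theta)),t+\theta)<\alpha\E V(\phi(0),\LL(\phi(0)),t),\qquad-\tau\le\theta\le0 .
\]
Then the conclusions of Theorem \ref{main}{\rm(i)} and Theorem \ref{unif} hold with $a=q$ and $\kappa=\min\{\lambda,\tau^{-1}\log\alpha\}$.
\end{thm}
\begin{proof}
Under these hypotheses, \cite[Theorem 5.1]{CLY} states that
\[
\E|X(t)|^q\le\frac{c_3+c_4}{c_1+c_2}e^{-\kappa t}\E\|\varsigma\|_C^q
\]
for all $\varsigma\in\mathbb L_{4\vee l\vee q}(C)$. Thus \eqref{mv} is $(q,q)$-stable with rate $\kappa$, and both theorems apply.
\end{proof}

\section{Example}\label{s6}
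We now show that both orders in Theorem \ref{main} are optimal.

\begin{thm}\label{sharp}
Let $q\ge2$ and $0<a\le q$. There are $M$, $N_1$ and $c>0$, depending only on $q$ and $a$, with the following property. For each $\kappa>0$ there is an equation \eqref{mv} in $\R^5$, with globally Lipschitz coefficients satisfying Assumptions \ref{A1}--\ref{A3} and with neither delay nor common noise, such that:
\begin{itemize}
\item[\rm(i)] it is $(q,a)$-stable with rate $\kappa$ and constant $M$;
\item[\rm(ii)] if $N\ge N_1$ and all particles start from $(1,0,0,0,0)$, then
\[
\liminf_{t\to\infty}\frac1t\log\E|\bX(t)|_q^a\ge-\kappa+\frac c{\ell_N}.
\]
\end{itemize}
\end{thm}

Write $x=(x_1,x_2,x_3,x_4)\in\mathbb C\times\R^3=\R^5$, and let $\sigma=(q-1)^{-1/2}$. For $\mu\in\mathcal P_2(\R^5)$ define
\begin{gather*}
(m,z,w,y)=\int x\,\mu(\dd x),\qquad r=|m|,\qquad \rho=\Big(\int x_4^2\,\mu(\dd x)\Big)^{1/2},\\
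n=\sqrt{r^2+\rho^2},\qquad S=n-w,\qquad v=|\operatorname{Im}m|+\min\{|S|,r\},\\
I=\frac{((r-|z|)^+)^2}{r},\qquad b=\frac{rv+Iy-\frac12(1-\sigma^2)\rho^2}{n},
\end{gather*}
with the convention $0/0=0$. For a scalar Brownian motion $B$, consider
\begin{equation}\label{ex}
\begin{aligned}
\dd X_1&=(1+i)\frac{vm}r\,\dd t,&\qquad \dd X_2&=I\,\dd t,\\
\dd X_3&=(2S+b)\,\dd t,& \dd X_4&=\big(I-\tfrac12X_4\big)\dd t+\sigma X_4\,\dd B_t .
\end{aligned}
\end{equation}
In this section subscripts on $X$ denote coordinates.

We have $0\le v\le2r$, $0\le I\le r$, $|y|\le\rho$ and $|b|\le3n$. The functionals $m,z,w,y,\rho$ are $\W_2$-Lipschitz. The map $(s_1,s_2,s_3)\mapsto s_1s_2/s_3$ has bounded gradient on the convex cone $\{|s_1|,|s_2|\le2s_3\}$. Hence all coefficients in \eqref{ex} are globally Lipschitz. They are also positively homogeneous of degree one under simultaneous dilation of $x$ and $\mu$.

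We evaluate the functionals along $\mu_t$ for the limit equation and along $\mu^N_t$ for the particles. In both cases $\dot z=I$ and $\dot w=2S+b$. If $r(0)>0$, write $m=re^{i\theta}$ with $\theta$ continuous. Then
\begin{equation}\label{polar}
\dot r=v,\qquad \dot\theta=\frac{\dot r}{r}=|\sin\theta|+\min\Big\{\frac{|S|}r,1\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{voc}
X_4(t)=\mathcal E(0,t)X_4(0)+\int_0^t\mathcal E(s,t)I(s)\,\dd s,\qquad
\mathcal E(s,t)=e^{\sigma(B_t-B_s)-\frac{1+\sigma^2}2(t-s)} .
\end{equation}
The same formula holds for particle $k$, with $\mathcal E^k$ built from $B^k$.

Informally, $r$ gains a factor $e^\pi$ in each half-turn of $\theta$, and only $S$ can push $\theta$ through a zero of the sine. In the limit equation $S$ dies out and the rotation stops. In the particle system, pushes of relative size $e^{-s}$ produce half-turns lasting a time of order $s$. Fluctuations always supply $s\approx\log N$. When $q=2$, however, the second moment injected into $X_4$ is carried by very few particles a time $\frac12\log N$ later. A growth rate $\varepsilon$ then supplies $s\approx\varepsilon\log N$, and $\varepsilon\approx1/s$ gives $\varepsilon\approx1/\sqrt{\log N}$.

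\begin{lem}\label{bdd}
Every solution to \eqref{ex} with $\E|X(0)|^q<\infty$ satisfies $\sup_{t\ge0}\E|X(t)|^q\le K_q\E|X(0)|^q$, where $K_q$ depends only on $q$.
\end{lem}
\begin{proof}
By homogeneity, let $\E|X(0)|^q=1$. Then $r,n,|z|,|w|$ are initially at most $1$. It\^o's formula gives $\frac{\dd}{\dd t}\rho^2=2Iy-(1-\sigma^2)\rho^2$, so $\dot n=b$. This remains true if $r(0)=0$, because then $r\equiv I\equiv0$. Consequently $\dot S=-2S$ and $|S(t)|\le2e^{-2t}$.

We claim that $r\le e^{2\pi}$. We may suppose that $r(t_0)=1$ for some $t_0$. Choose $\theta^*\in\pi\mathbb Z$ with $\theta^*-\theta(t_0)\in[\pi,2\pi)$, and put $\psi=\theta^*-\theta$. For $t\ge t_0$, as long as $\psi\ge0$, \eqref{polar} gives $\dot\psi\ge-\psi-2e^{-2(t-t_0)}$. Therefore
\[
e^{t-t_0}\psi(t)\ge\pi-2>0 .
\]
So $\theta$ never reaches $\theta^*$, and $r=e^{\theta-\theta(t_0)}\le e^{2\pi}$.

Since $\dot z=I$ vanishes when $z\ge r$, we have $z\le e^{2\pi}$ and $\int_0^\infty I\,\dd t\le e^{2\pi}+1$. Our choice of $\sigma$ gives $\E\mathcal E(s,t)^q=1$. By \eqref{voc} and Minkowski's inequality, $X_4(t)$ is bounded in $L^q$. Hence $n$ and $w=n-S$ are bounded. Finally, the increments of $X_1,X_2,X_3$ equal those of $m,z,w$.
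\end{proof}

We turn to the particle system of \eqref{ex}, and write $R^k$ for the last coordinate of particle $k$. For $N\ge3$ set
\[
A=\max\{5,2/a\},\qquad \Gamma=e^{\ell_N},\qquad H=\exp\Big(\frac{A\log N}{\ell_N}\Big),\qquad T=51A^2\log N .
\]
Then $e^A\le H\le\Gamma^A$, and every power of $T$ is $o(\Gamma)$ as $N\to\infty$. Put $\chi=1-z/r$. We call a configuration \emph{good} if
\[
r>0,\qquad R^k\ge0\ \text{for all }k,\qquad n\le16r,\qquad 0\le w\le40r,\qquad \frac1{2T}\le\chi\le1 .
\]

\begin{lem}\label{block}
There is $N_1=N_1(q,a)$ such that the following holds for $N\ge N_1$. Starting from any good configuration, with probability at least $1/2$, the process $r$ reaches $Hr(0)$ before time $T$ and the configuration at the hitting time is good.
\end{lem}
\begin{proof}
By homogeneity, let $r(0)=1$. Let $\zeta$ be the first time at which $r=H$, $n=16H$ or $t=T$. All statements about large $N$ below are uniform over good initial configurations.

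\underline{Step 1: a priori bounds.} We have $n\ge r\ge1$ and $z\ge0$, and $R^k\ge0$ by \eqref{voc}. As long as $\chi>0$, we have $I=r\chi^2$ and
\begin{equation}\label{chi}
\dot\chi=-\chi^2+(1-\chi)\dot\theta\ge-\chi^2 .
\end{equation}
It follows that
\begin{equation}\label{inj}
\frac1{3T}\le\chi\le1,\qquad I\ge\frac1{9T^2}\qquad\text{on }[0,T].
\end{equation}
It\^o's formula gives
\begin{equation}\label{dn}
\dd n=b\,\dd t+\dd Q-\frac{\dd\langle Q\rangle}{2n},\qquad \dd Q=\frac\sigma{Nn}\sum_k(R^k)^2\dd B^k_t,
\end{equation}
and
\begin{equation}\label{qv}
\frac{\dd\langle Q\rangle}{\dd t}=\frac{\sigma^2}{N^2n^2}\sum_k(R^k)^4\le\frac{\rho^4}{n^2}\le n^2 .
\end{equation}
Now $b\le v+I=\dot r+\dot z$, and $0\le z\le r\le H$ up to time $\zeta$. Thus $\E n(\zeta)\le16+2H\le3H$, and
\begin{equation}\label{exit}
\PP(n(\zeta)=16H)\le3/16 .
\end{equation}
Since $y\ge0$, we have $-n/2\le b\le3n$. Hence $\frac32n\le\dot w+2w\le5n$. Therefore
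\begin{equation}\label{wb}
0\le w\le40H\ \text{ and }\ |S|\le40H\ \text{ on }[0,\zeta],\qquad w(t)\ge\tfrac12\ \text{ for }t\ge1 .
\end{equation}

\underline{Step 2: some particle is large.} Let $\mathcal J$ be the set of integers in $[\log N,T-1]$. We show that the event
\[
F=\Big\{\max_kR^k(t)\ge\sqrt N\,\Gamma^{-2}\ \text{ for all }j\in\mathcal J,\ t\in[j,j+1]\Big\}
\]
has probability tending to $1$.

First let $q>2$, so that $\Gamma=N$. With probability tending to $1$, we have $|B^1_t-B^1_s|\le\log N$ whenever $s,t\in[0,T]$ and $|t-s|\le1$. On this event, \eqref{voc} and \eqref{inj} give $R^1(t)\ge(9eT^2N)^{-1}\ge N^{-3/2}$ on $[1,T]$, for large $N$.

Now let $q=2$, so that $\sigma=1$. Put $t_N=\frac12\log N=\frac12\ell_N^2$. Let $F_{j,k}$ be the event that
\[
B^k_j-B^k_{j-t_N}\ge2t_N-\ell_N
\]
and that $B^k$ oscillates by at most $1$ on each of $[j-t_N-1,j-t_N]$ and $[j,j+1]$. These three conditions are independent, and
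\[
\frac{(2t_N-\ell_N)^2}{2t_N}=\log N-2\ell_N+1 .
\]
The lower bound for the Gaussian tail gives $\PP(F_{j,k})\ge c_0t_N^{-1/2}\Gamma^2/N\ge\Gamma/N$ for large $N$, with an absolute constant $c_0>0$. The events are independent in $k$. Hence, with probability at least $1-Te^{-\Gamma}$, for every $j\in\mathcal J$ some $F_{j,k}$ occurs.

On $F_{j,k}$, for $t\in[j,j+1]$ and $s\in[j-t_N-1,j-t_N]$,
\[
\log\mathcal E^k(s,t)\ge(2t_N-\ell_N-2)-(t_N+2)=t_N-\ell_N-4 .
\]
By \eqref{voc} and \eqref{inj}, $R^k(t)\ge\sqrt N/(9e^4T^2\Gamma)\ge\sqrt N\,\Gamma^{-2}$ for large $N$.

\underline{Step 3: $S$ cannot stay small.} This step is a simple instance of the argument behind Norris's lemma \cite{No}. By \eqref{dn} and $\dot w=2S+b$,
\begin{equation}\label{S2}
\dd(S^2)=-4S^2\dd t+2S\,\dd Q+\frac wn\,\dd\langle Q\rangle .
\end{equation}
Put $\delta=\Gamma^{-9-3A}$, and for $j\in\mathcal J$ define
\[
D_j=F\cap\{j+1\le\zeta\}\cap\Big\{\int_j^{j+1}S^2\dd t\le\delta^4\Big\}.
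\]
On $D_j$, for $t\in[j,j+1]$ and large $N$, \eqref{qv} and \eqref{wb} give
\[
\frac wn\frac{\dd\langle Q\rangle}{\dd t}\ge\frac{\sigma^2\Gamma^{-8}}{2(16H)^3}\ge\delta .
\]
Let $\varphi(t)=(t-j)(j+1-t)$. On $[j,j+1]$ we have $0\le\varphi\le\frac14$, $|\varphi'-4\varphi|\le2$ and $\int\varphi\,\dd t=\frac16$. Since $\varphi$ vanishes at both endpoints, \eqref{S2} yields
\[
-2\int_j^{j+1}\varphi S\,\dd Q=\int_j^{j+1}(\varphi'-4\varphi)S^2\dd t+\int_j^{j+1}\varphi\frac wn\,\dd\langle Q\rangle .
\]
On $D_j$ the right side is at least $\delta/6-2\delta^4\ge\delta/7$. On the same event, the stochastic integral on the left has quadratic variation at most $64H^2\delta^4$, by \eqref{qv}. Stop the integral when its quadratic variation exceeds this level, and apply Chebyshev's inequality. For large $N$ we obtain
\[
\PP(D_j)\le49\cdot64H^2\delta^2\le\delta .
\]
Since $T\delta\to0$, the event $F'=F\setminus\bigcup_jD_j$ has probability tending to $1$.

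By \eqref{polar} and \eqref{wb}, $\dot\theta\ge|S|/(40H)\ge S^2/(40H)^2$ up to time $\zeta$. Put $\varepsilon=\delta^5$. On $F'$, for large $N$,
\begin{equation}\label{push}
\theta(j+1)-\theta(j)\ge\frac{\delta^4}{(40H)^2}\ge2\varepsilon\qquad\text{whenever }j\in\mathcal J,\ j+1\le\zeta .
\end{equation}

\underline{Step 4: the duration of a half-turn.} We work on $F'$, in the time interval $[\log N,\zeta]$. Recall that $\theta$ is nondecreasing. For an integer $k$, \eqref{push} shows that $\theta$ spends time at most $2$ in $(k\pi-\varepsilon,k\pi+\varepsilon)$. Since $\dot\theta\ge|\sin\theta|$, it spends time at most
\[
\int_\varepsilon^{\pi-\varepsilon}\frac{\dd s}{\sin s}\le2\log\frac2\varepsilon
\]
in $[k\pi+\varepsilon,(k+1)\pi-\varepsilon]$. So each period $(k\pi-\varepsilon,(k+1)\pi-\varepsilon]$ takes time at most
\[
2+2\log2+10(9+3A)\ell_N\le50A\ell_N .
\]
Up to time $\zeta$, the angle increases by $\log r(\zeta)\le\log H$. It therefore meets at most $2+\pi^{-1}\log H\le\log H$ periods. Hence, on $F'$,
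\[
\zeta\le\log N+50A\ell_N\log H=(1+50A^2)\log N<T .
\]
Together with \eqref{exit}, this shows that $\zeta<T$ and $r(\zeta)=H$ with probability at least $1/2$, for large $N$.

\underline{Step 5: the final configuration is good.} Suppose that $r(\zeta)=H$. By Step 1 and the definition of $\zeta$, only the lower bound on $\chi(\zeta)$ remains to be checked. If $\chi<T^{-1/2}\le\frac12$ throughout $[0,\zeta]$, then \eqref{chi} gives $\chi(\zeta)\ge-1+\frac12\log H>1$, which is impossible. So $\chi\ge T^{-1/2}$ at some time in $[0,\zeta]$. Then \eqref{chi} yields $\chi(\zeta)\ge(\sqrt T+T)^{-1}\ge1/(2T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The configuration with all particles at $(1,0,0,0,0)$ is good. The particle system of \eqref{ex} is an SDE with Lipschitz coefficients, so it has the strong Markov property. Since $r$ is nondecreasing, Lemma \ref{block} gives $\PP(r(jT)\ge H^j)\ge2^{-j}$ for all $j$. Also $|\bX(t)|_q\ge r(t)$ and $H^a\ge e^2>4$. Therefore $\E|\bX(t)|_q^a\ge H^{a\lfloor t/T\rfloor/2}$, and
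\[
\liminf_{t\to\infty}\frac1t\log\E|\bX(t)|_q^a\ge\frac{a\log H}{2T}=\frac{a}{102A\,\ell_N}.
\]
Now add $-(\kappa/a)X$ to the drift in \eqref{ex}. By homogeneity, this multiplies the solutions of both the limit equation and the particle system by $e^{-\kappa t/a}$. Lemma \ref{bdd} gives (i), and the last display gives (ii).
\end{proof}

\begin{remark}
Let $0<\kappa\le1$, with the other parameters fixed. By Theorem \ref{main}, the particle system is stable once $N>\exp(K/\kappa)$ if $q>2$, and once $N>\exp(K/\kappa^2)$ if $q=2$. The equations in Theorem \ref{sharp} have $L_1$ and $M$ bounded uniformly in $\kappa\le1$. Their particle systems are unstable for $N_1\le N<\exp(c/\kappa)$ and $N_1\le N<\exp(c^2/\kappa^2)$, respectively. So the powers of $\kappa$ in these thresholds cannot be improved.
\end{remark}

\section{Conclusions}\label{s7}
Under Assumptions \ref{A1}--\ref{A3}, exponential $q$th moment stability of the MV-SFDE \eqref{mv}, uniform in the initial data, passes to every sufficiently large particle system. The worst-case loss in the rate has exact order $1/\log N$ for $q>2$ and $1/\sqrt{\log N}$ for $q=2$. Consequently the Razumikhin conditions for the limit equation control finite systems over the infinite horizon. The optimality concerns the class of equations in Theorem \ref{main}. We do not claim it for the smaller class in Theorem \ref{raz}, nor for the exponent $\gamma'$ in Theorem \ref{unif}.

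\end{document}
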